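# Any Well-Trained Discriminator Will Do: Global Convergence of Noisy RpGAN + R₁ + R₂ Sample Dynamics on the Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

R3GAN rests on the thesis that the right loss makes GAN training stable and frees the choice of backbone. Its loss is the relativistic pairing loss (RpGAN) with gradient penalties on real ($R_1$) and fake ($R_2$) samples. Its convergence theorem, however, is local, and does not separate $R_1+R_2$, which trains well, from $R_1$ alone, which diverged. We prove a global form of the thesis for the discriminator and show that it needs $R_2$.

In our model the data have a smooth positive density on the $d$-dimensional torus. Fake samples follow the non-saturating generator gradient, with Brownian noise of strength $\varepsilon$. The discriminators are arbitrary smooth functions whose population loss stays within $\delta$ of the unrestricted optimum. With $R_1+R_2$, the squared Hellinger error at time $t$ is at most $C(e^{-\varepsilon t/C}+\varepsilon+\delta/\varepsilon^2)$ from every initialization, where $C$ depends only on the data, the dimension and the penalty weights. With $R_1$ alone and $d\ge3$, no positive $\delta$ prevents collapse to a point. For uniform data, collapse can occur even from a perfect generator.

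We also obtain a result with no accuracy hypothesis. For a wide, fast discriminator that is linear in its parameters, and with enough real and fake samples, noisy simultaneous gradient descent with $R_1+R_2$ and small steps reaches any prescribed Wasserstein accuracy from every initialization.

## 1 Introduction

Huang, Gokaslan, Kuleshov and Tompkin [1] argue that the instability of GANs is a defect of the loss. They combine RpGAN [2] with two zero-centered gradient penalties [3, 4], discard the usual stabilizing tricks, and replace the backbone. The resulting model, R3GAN, trains reliably.

Their theory covers less than this. Like earlier analyses [4, 5], it concerns a fixed parameterization near an equilibrium, and it holds with either penalty alone. Yet in their StackedMNIST experiment, RpGAN diverges with $R_1$ and recovers all 1000 modes with $R_1+R_2$. They attribute the difference to the behavior of a powerful discriminator on fake samples, and leave the global analysis open.

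For diffusion models, there is a precise sense in which the loss is all that matters: a small score-matching error implies an accurate sampler, whichever network achieves it [6]. We ask the same of R3GAN. *If the discriminator keeps its own loss nearly optimal, must the generator reach the data?*

We answer this for smooth positive densities on the torus and a generator that moves its samples directly, with weak noise. With $R_1+R_2$ the answer is yes. The bound holds for the last iterate and for every initialization, and no norm or Lipschitz constant of the discriminator enters it. With $R_1$ alone the answer is no in dimension three or more, even with the same noise. The failure has the symptom reported in [1]: the discriminator's gradient becomes very large on fake samples. Finally, we use the positive result to analyze a finite algorithm with a fixed-feature discriminator.

## 2 Why Both Penalties: Global Dynamics of RpGAN + R₁ + R₂

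### 2.1 The Regularized Loss

Let $p$ be the data density and $q$ the generated distribution on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We assume that $p$ is smooth and positive. It may have any number of modes. Put $\sigma(t)=1/(1+e^{-t})$ and $f=\log\sigma$. With the sign convention of [1], in which fakes receive high scores, the discriminator maximizes

$$
J_q(D)=\mathbb E_{x\sim p,\,y\sim q}\,f\big(D(y)-D(x)\big)-\frac{\gamma_1}{2}\mathbb E_p|\nabla D|^2-\frac{\gamma_2}{2}\mathbb E_q|\nabla D|^2 .\tag{1}
$$

The two penalties are $R_1$ and $R_2$, and we always take $\gamma_1>0$. We judge a discriminator only by its excess loss,

$$
\operatorname{gap}_q(D)=\sup_{D'\in C^\infty}J_q(D')-J_q(D).
$$

### 2.2 Sample Dynamics

As in [7], we treat the fake samples as the generator's variables. The non-saturating generator maximizes $\mathbb E f(D(x)-D(y))$, so it gives a sample $y$ the velocity

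$$
v_D(y)=-c_D\big(D(y)\big)\nabla D(y),\qquad c_D(s)=\mathbb E_{x\sim p}\,\sigma\big(s-D(x)\big).
$$

This form is the default in [2] and the usual one in practice. The minimax form displayed in [1] has $1-c_D$ in place of $c_D$. The two have the same linearization at equilibrium.

Given discriminators $D_t$, let $q_t$ be the law of

$$
dY_t=\big(v_{D_t}+e_t\big)(Y_t)\,dt+\sqrt{2\varepsilon}\,dW_t .\tag{2}
$$

The optional field $e_t$ is the error of a generator that cannot realize the requested velocity exactly. The noise is equivalent to an entropy bonus of weight $\varepsilon$. A statement about every initialization needs some noise, since without it a point mass remains a point mass.

### 2.3 Training Dynamics with R₁ Alone

**Proposition I.** (Informal) *Let $\gamma_2=0$ and $d\ge3$. For every $\varepsilon\in(0,1]$ and $\delta>0$, discriminators with gap at most $\delta$ can keep the generator collapsed forever. For uniform data, they can drive it to collapse from $q_0=p$.*

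The proof is in Appendix B. We alternate between two discriminators, each shaped like a tiny volcano. The wide one captures nearby samples in its crater. The narrow one keeps them while new samples diffuse closer. Captured samples receive high scores, so the discriminator continues to classify well.

At radius $\ell$, and up to logarithms, the trap costs $\ell^{d-2}$ in $R_1$ and $\varepsilon^2/\ell^2$ in $R_2$. Shrinking it makes it free under $R_1$ and unaffordable under $R_2$.

### 2.4 Training Dynamics with R₁ + R₂

Write $\mathrm H^2(q,p)=\int(\sqrt q-\sqrt p)^2$.

**Proposition II.** (Informal) *Let $\gamma_1,\gamma_2>0$. Suppose $\operatorname{gap}_{q_t}(D_t)+\mathbb E_{q_t}|e_t|^2\le\delta$ at all times. Then from every $q_0$,*

$$
\mathrm H^2(q_t,p)\le C\Big(e^{-\varepsilon t/C}+\varepsilon+\frac{\delta}{\varepsilon^2}\Big),
$$

*where $C$ depends only on $d,p,\gamma_1,\gamma_2$.*

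The choice $\varepsilon=\delta^{1/3}$ gives a limiting error of $O(\delta^{1/3})$. The formal version, in Appendix C, needs only a discounted average of past errors, so training also recovers from any finite period of bad discriminators. The power 2 in $\delta/\varepsilon^2$ is the smallest that works in all dimensions (Theorem B.1(iv)).

The difficulty is that the game is not zero-sum. The generator has a different loss from the discriminator and does not differentiate $R_2$. Our main step constructs a bounded divergence, comparable to $\mathrm H^2$, that decreases under the velocity field of the optimal discriminator. Each part of the loss has a role:

- The relativistic comparison and $R_1$ bound the weight $c_D$ of the optimal discriminator away from zero, uniformly in $q$.
- $R_1$ turns the decrease of our divergence into closeness of $q/p$ to a constant, outside a small set on which mass may be concentrated.
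- $R_2$ turns a small gap into an accurate velocity on the fake samples, including those in that set. The errors are then too weak to stop the noise from dispersing them.

**Discussion.** Sun et al. [7] show that RpGAN has no bad basins for a fixed pairing of samples and no penalty. That result concerns the landscape and does not give convergence. Huang and Zhang [8] prove convergence for the classic minimax GAN with an exactly optimal, unpenalized discriminator. Johnson and Zhang [9] allow an approximation of the log density ratio and, under derivative bounds on the updates, control a time average of $\mathbb E_p|\nabla D|^2$.

The closest work with a penalty is Sobolev descent [10], from which we take the view of the optimal discriminator as the solution of an elliptic equation. Tian et al. [11] prove global rates for it in a kernel metric. They use a linear loss, an exact kernel discriminator, and a source condition along the trajectory. Other global results treat linear or quadratic discriminators [12, 13], or zero-sum games with entropy regularization [14].

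Perfect discriminators and exploding gradients have been linked to singular supports and memorization [15, 16]. In Proposition I, the data and the initial generator can both be uniform. We know of no earlier global bound in terms of the excess loss of Eq. 1 alone.

## 3 From Near-Optimal Discriminators to Gradient Descent

Proposition II reduces convergence of the game to a question about the discriminator. We settle that question for $D_\psi=\sum_{j\le n}\psi_j\varphi_j$, where the $\varphi_j$ are fixed smooth features such as Fourier features.

Let $\hat p$ be the empirical measure of a training set, and $\hat q$ that of $N$ fake samples $Y^i$. Define $\hat J$ and $\hat v$ by substituting them for $p$ and $q$. The simultaneous update is

$$
\psi\leftarrow\psi+\frac h\tau\nabla_\psi\hat J(D_\psi),\qquad
Y^i\leftarrow Y^i+h\,\hat v_{D_\psi}(Y^i)+\sqrt{2\varepsilon h}\,Z^i,\tag{3}
$$

with fresh standard Gaussians $Z^i$.

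**Proposition III.** (Informal) *Fix any $\gamma_1,\gamma_2>0$. With weak noise, enough features and samples, a fast discriminator and small steps, Eq. 3 reaches and keeps any prescribed expected Wasserstein accuracy, from every initialization of both players.*

The algorithm uses no weight decay, projection or averaging. The proof is in Appendix D.

## 4 Discussion and Limitations

The exponents in Proposition II do not depend on the dimension. The constant does, and it deteriorates rapidly as the modes of $p$ separate. Singular data are covered only after smoothing, for instance by instance noise. Proposition III gives no rates.

We do not prove that a deep discriminator attains a small gap, or that a neural generator attains a small $e_t$. The noise in Eq. 2 is not part of R3GAN as published. We do not treat the minimax generator or $R_2$ alone.

The discriminators in Proposition I are constructed by hand. They show that the $R_1$ loss cannot exclude collapse. A particular architecture or optimizer may still avoid it.

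## 5 Conclusion

For noisy non-saturating sample dynamics with smooth positive data on the torus, a sufficiently well-trained RpGAN + $R_1$ + $R_2$ discriminator brings the generator close to the data from any start. In dimension three or more, removing $R_2$ destroys this guarantee at every level of discriminator accuracy.

# Appendices

## A Setting and Notation

Throughout, $p\in C^\infty(\mathbb T^d)$ is a positive probability density, $\gamma_1>0$ and $0<\varepsilon\le1$.

**Definition A.1.** A *run* consists of a probability measure $q_0$, functions $D_t$ and vector fields $e_t$. We require $D$ and $e$ to be smooth in $(t,x)$, up to the endpoints, on each interval of a locally finite partition of $[0,\infty)$. The error of the run is

$$
\delta_t=\operatorname{gap}_{q_t}(D_t)+\mathbb E_{q_t}|e_t|^2 .
$$

By linear parabolic theory, $q_t$ has a smooth positive density for $t>0$. It is continuous and piecewise smooth in $t$, and

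$$
\partial_tq_t=-\nabla\cdot\big(q_t(v_{D_t}+e_t)\big)+\varepsilon\Delta q_t .\tag{4}
$$

Constants $C$ may change from line to line. Unless stated otherwise, they depend only on $d,p,\gamma_1,\gamma_2$. We write $A\asymp B$ for $A/C\le B\le CA$. Norms $\|\cdot\|_s$ are taken in $L^s(p)$.

Put $\beta=2/\max(d,3)$ and $\nu=2/(1-\beta)>2$. Since $p$ is bounded above and below, the Sobolev–Poincaré inequality gives

$$
\|u\|_2\le\|u\|_\nu\le C\|\nabla u\|_2\tag{5}
$$

whenever $u$ has mean zero or median zero under $p$.

## B Two Volcanoes: A Demonstration of Collapse

**Summary.** We switch periodically between two potentials, an idea borrowed from flashing ratchets [17]. Samples are captured at a rate polynomial in the radius of the trap. They escape at a rate smaller than every power of it.

Let $B_R$ be the closed ball of radius $R$ around the origin.

**Theorem B.1.** *Let $d\ge3$ and $e_t=0$. Suppose $\gamma_2=0$. For all $\varepsilon\in(0,1]$ and $\delta\in(0,1)$ there is a periodic schedule $D_t$, alternating between two smooth functions, with the following properties.*

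*(i) For every $q_0$ and all large $t$, we have $\delta_t\le\delta$ and $q_t(B_\delta)\ge1-\delta$. If $q_0$ is the point mass at the origin, this holds for all $t\ge0$.*

*(ii) If $p$ is uniform and $q_0=p$, then $\delta_t\le\delta$ for all $t\ge0$.*

*(iii) We have $\mathbb E_p|\nabla D_t|^2\le\delta$ for all $t$, while $\liminf_{t\to\infty}t^{-1}\int_0^t\mathbb E_{q_s}|\nabla D_s|\,ds\ge1/\delta$.*

*Suppose instead that $\gamma_2>0$.*

*(iv) For all small $\varepsilon$ there is a run with $\delta_t\le C\varepsilon^{2-4/d}\log^4(1/\varepsilon)$ and $q_t(B_{\varepsilon^{2/d}})\ge1-\varepsilon$ for all $t$.*

**Definition B.2.** Fix smooth, radial, nonnegative functions $V_0,V_1$ supported in the unit ball. Let both be nondecreasing in $|x|$ up to $3/4$ and nonincreasing afterwards, with $V_0=1$ on $B_{3/4}$ and $V_1=|x|^2/2$ on $B_{1/2}$. For small $\ell>0$, put $M=\log^2(1/\ell)$ and

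$$
D^\kappa(x)=M\,(V_0+\varepsilon V_1)(x/\kappa),\qquad\kappa\in\{\ell,\ \ell/8\}.
$$

The *crater* of $D^\kappa$ is $B_{\kappa/2}$.

Measure time in units of $1/\varepsilon$, so that Eq. 2 has infinitesimal generator $\mathcal A=\Delta+\varepsilon^{-1}v_{D_t}\cdot\nabla$. Fix $\theta\in(0,1/10]$. Choose $T\ge3$ so that the heat kernel of the torus is within $\theta$ of $1$ at all times at least $(T-1)/2$. Each *cycle* of the schedule has a wide phase ($\kappa=\ell$) followed by a narrow phase ($\kappa=\ell/8$). Both last for time $T$.

In this appendix, constants may also depend on $T$. The notation $o(1)$ refers to $\ell\to0$, uniformly in $\varepsilon$, in time and in the starting point. Note that $e^{-M/C}$ is smaller than every power of $\ell$.

Since $D^\kappa\ge0$ and $D^\kappa$ vanishes outside $B_\ell$, the weight $c=c_{D^\kappa}(D^\kappa(y))$ lies in $[1/4,1]$. Outside $B_\kappa$ the sample moves as a Brownian motion. We use the classical hitting estimate, obtained by lifting to $\mathbb R^d$: for $R\le\ell$, a Brownian motion started at $|y|\ge R'$ satisfies

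$$
\mathbb P(\text{hit }B_R\text{ by time }2T)\le(R/R')^{d-2}+o(1).\tag{6}
$$

**Lemma B.3.** *For small $\ell$ the following hold.*

*(a) Suppose a sample is in $B_{\kappa/4}$ with at least one time unit left in the phase. Except with probability $e^{-M/C}$, it stays in the crater and ends the phase in $B_{\ell/32}$.*

*(b) From any position at the start of a phase, a sample reaches $B_{\kappa/4}$ or $\{|y|\ge\sqrt\ell\}$ within one time unit, with probability $1-o(1)$.*

*(c) From any position at the start of a narrow phase, a sample ends that phase in $B_{\ell/4}$ with probability at least $\ell^d/C$.*

*Proof.* (a) Put $\omega=M/\kappa^2$. In the crater the drift is $-c\,\omega y$. For $U=\exp(\omega|y|^2/16)$ this gives

$$
\mathcal AU\le\omega\Big(\frac d8-\frac{\omega|y|^2}{64}\Big)U\le\omega(C-U).
$$

Initially $U\le e^{M/256}$, and $U=e^{M/64}$ on the boundary of the crater. By optional stopping, the exit probability is at most $(e^{M/256}+C\omega T)e^{-M/64}$.

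The process $e^{\omega t}(U-C)$, stopped at the exit, is a supermartingale. Hence $\mathbb E[U;\text{ no exit}]\le C+1$ at the end of the phase. Outside $B_{\ell/32}$ we have $U\ge e^{M/2^{14}}$, and Markov's inequality finishes the proof.

(b) Let $u$ be the radial function with $u'(s)=\big(s-(3\kappa/4)^ds^{1-d}\big)/d$. Then $\Delta u=1$, and the drift has nonnegative inner product with $\nabla u$. So $\mathcal Au\ge1$ on the shell $\kappa/4<|y|<\sqrt\ell$. The oscillation of $u$ on the shell is at most $C\ell$, and this bounds the expected exit time.

(c) Apply (b). If the sample reaches $B_{\kappa/4}$, use (a). Otherwise it reaches a point $x$ with $|x|\ge\sqrt\ell$, with time $2s\in[T-1,T]$ left. Its final law dominates $P_{2s}(x,\cdot)$, where $P$ is the symmetric heat kernel killed on $B_{\ell/8}$.

Let $\ell/5\le|y|\le\ell/4$. By Eq. 6, $P_s(x,\cdot)$ has mass $1-o(1)$ and $P_s(y,\cdot)$ has mass at least $3/8-o(1)$. Both take values in $[0,1.1]$, and on that interval $uv\ge1.1(u+v-1.1)$. Therefore

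$$
P_{2s}(x,y)=\int P_s(x,z)P_s(y,z)\,dz\ge1/4 .
$$

Integrating over $y$ proves (c). ∎

*Proof of Theorem B.1.* Let $\pi_n$ be the mass outside $B_{\ell/4}$ at the start of cycle $n$. The ball $B_{\ell/32}$ lies in $B_{\kappa/4}$ for both values of $\kappa$. So (a), applied twice, and (c) give

$$
\pi_{n+1}\le(1-\ell^d/C)\,\pi_n+2e^{-M/C}.
$$

During cycle $n$, the mass outside the current crater is at most $\pi_n+2e^{-M/C}$. After enlarging $C$, it is thus at most $e^{-M/C}$ for all large $t$, and for all $t$ if $\pi_0=0$.

We bound the gap at these times. If $y$ is in the crater and $x\notin B_\ell$, then $-f(D_t(y)-D_t(x))\le e^{-M}$. The remaining pairs have probability at most $C\ell^d$ and cost at most $CM$ each. Moreover $\mathbb E_p|\nabla D_t|^2\le CM^2\ell^{d-2}$. The gradient is at most $C\varepsilon M/\ell$ in the crater and at most $CM/\ell$ elsewhere. Since $\sup J_{q_t}\le0$,

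$$
\delta_t\le-J_{q_t}(D_t)\le CM^2\big(\ell^{d-2}+\gamma_2\,\varepsilon^2\ell^{-2}\big).\tag{7}
$$

For $\gamma_2=0$, a small $\ell$ proves (i). For $\gamma_2>0$, take $\theta=1/10$ and $\ell=\varepsilon^{2/d}$, and start at the origin. This proves (iv).

For (iii), fix a smooth, compactly supported $\zeta$ that equals $|x|^2$ on the unit ball. For large $t$, Itô's formula gives

$$
\frac d{dt}\mathbb E\,\zeta(Y_t/\ell)\ge\frac{2d-o(1)}{\ell^2}-\frac C{\varepsilon\ell}\,\mathbb E_{q_t}|\nabla D_t| .
$$

The left side has long-run average zero. So the long-run average of $\mathbb E_{q_t}|\nabla D_t|$ is at least $\varepsilon/(C\ell)$, which exceeds $1/\delta$ for small $\ell$. The bound on real samples was shown above.

For (ii), we claim that at every time there is an $\alpha\in[0,1]$ with two properties:

- the current crater has $q_t$-mass at least $1-\alpha-o(1)$;
- the measure $\mu=\min(q_t,\alpha p)$ has mass $|\mu|\ge\alpha-\theta-o(1)$.

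For $t<T$, Eq. 6 gives this with $\alpha=1$. For $t\ge T$, apply (b) at the start of the last completed phase. Let $\alpha$ be the probability that the sample reaches $\{|y|\ge\sqrt\ell\}$ first, within the time unit. By Eq. 6, such a sample agrees with a Brownian motion up to time $t$ with probability $1-o(1)$. That Brownian motion has density at least $1-\theta$ at time $t$. By (a), a sample that reaches $B_{\kappa/4}$ first is in the current crater at time $t$ with probability $1-o(1)$. This proves the claim.

For $x\notin B_\ell$ and every $y$, we have $f(D_t(y)-D_t(x))\ge-\log2$. The first property and the estimates before Eq. 7 therefore give

$$
J_{q_t}(D_t)\ge-\alpha\log2-o(1).
$$

If $\alpha=0$, the gap is $o(1)$. Otherwise, use $f\le0$, $q_t\ge\mu$, $p\ge\mu/\alpha$ and $f(s)+f(-s)\le-2\log2$. For every $D'$,

$$
J_{q_t}(D')\le\frac1\alpha\iint f\big(D'(y)-D'(x)\big)\,d\mu\,d\mu\le-\frac{|\mu|^2}{\alpha}\log2\le-(2|\mu|-\alpha)\log2 .
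$$

Hence $\delta_t\le2\theta\log2+o(1)$. Choose $\theta=\min(\delta/2,1/10)$, and then choose $\ell$ small. ∎

## C Global Convergence Results

**Summary.** We first study the optimal discriminator for a fixed $q$, and show that every nearly optimal discriminator induces nearly the same velocity. We then construct a divergence that this velocity decreases, and account for the noise. All constants are uniform in $q$.

**Theorem C.1.** *Let $d\ge1$ and $\gamma_1,\gamma_2>0$. There is a constant $C=C(d,p,\gamma_1,\gamma_2)$ such that, for every $\varepsilon\in(0,1]$, every run and every $t>0$,*

$$
\mathrm H^2(q_t,p)\le C\Big(e^{-\varepsilon t/C}+\varepsilon+\frac1\varepsilon\int_0^te^{-\varepsilon(t-s)/C}\,\delta_s\,ds\Big).
$$

### C.1 The Optimal Discriminator

Fix a smooth positive density $q$, and put $r=q/p$ and $w=\gamma_1p+\gamma_2q$. The functional $-J_q$ is convex, continuous and coercive on $H^1$ modulo constants. So $J_q$ has a maximizer $D$, which we normalize to have median zero under $p$. Define

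$$
c=c_D,\qquad a=1-c,\qquad b(s)=\mathbb E_{y\sim q}\,\sigma\big(s-D(y)\big),\qquad\rho=b/a,\qquad m=\rho(0).
$$

Inside integrals, functions of the score $s$ are evaluated at $D(x)$. The Euler–Lagrange equation is

$$
\int w\,\nabla D\cdot\nabla\eta=\int(qa-pb)\,\eta=\mathbb E_p\big[a\,(r-\rho)\,\eta\big]\qquad(\eta\in H^1).\tag{8}
$$

The functions $a$ and $b$ are smooth and take values in $(0,1)$. By elliptic regularity, $D$ is smooth.

**Lemma C.2.** *There are constants $L,c_0>0$, independent of $q$, such that:*

*(a) $\int w|\nabla D|^2\le2\log2$, and $D\ge-L$ everywhere.*

*(b) $0<c'(s)\le C/(1+|s|)$, and $c'\le(\log\rho)'\le2$.*

*(c) $c(0)\ge1/4$, $m\le4$, and $a,c,c'\ge c_0$ on $[-L,2]$.*

*Proof.* (a) The energy bound follows from $J_q(D)\ge J_q(0)=-\log2$ and $f\le0$.

For $s\ge0$, put $u=(-D-s)_+$ and $P(s)=p(D<-s)$. The function $u$ has median zero. Eq. 8 with $\eta=-u$, together with Eq. 5, gives

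$$
\|u\|_\nu^2\le C\,\mathbb E_pu\le C\|u\|_\nu P(s)^{1-1/\nu}.
$$

Hence $P(t)\le C(t-s)^{-\nu}P(s)^{\nu-1}$ for $t>s$. Stampacchia's lemma [18, Ch. II, Lemma B.1] says that a nonincreasing function $P:[0,\infty)\to[0,1]$ satisfying this inequality with $\nu-1>1$ vanishes at a point $L$ that depends only on $C$ and $\nu$. So $D\ge-L$.

(b) We have $c'(s)=\mathbb E_p\sigma'(s-D)$ and $(1+|s|)\sigma'(s-t)\le C(1+|t|)$. By (a) and Eq. 5, $\mathbb E_p|D|\le C$. This proves the first bound. The identity $\sigma'(t)=\sigma(t)\sigma(-t)$ gives $c'\le\min(a,c)$ and $0<b'\le b$. The second bound now follows from $(\log\rho)'=b'/b+c'/a$.

(c) The normalization gives $a(0),c(0)\ge1/4$, so $m\le4$. At least half of the real scores lie in $[-L,0]$. Thus $c'\ge c_0:=\frac12\sigma'(L+2)$ on $[-L,2]$. Finally, $a,c\ge c'$. ∎

**Lemma C.3.** *Every smooth $\tilde D$ satisfies $\int w\,|v_{\tilde D}-v_D|^2\le C\operatorname{gap}_q(\tilde D)$.*

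*Proof.* Put $u=\tilde D-D$ and $\delta=\operatorname{gap}_q(\tilde D)$. Adding a constant to $\tilde D$ changes neither side, so assume $\mathbb E_pu=0$. Concavity of $f$ and Eq. 8 give $\int w|\nabla u|^2\le2\delta$. By Eq. 5, $\|u\|_2^2\le C\delta$.

Next we use the classical ground-state argument for Hardy inequalities. Let $A=D+L+1\ge1$ and $X=\int w\,u^2|\nabla D|^2/A^2$. Test Eq. 8 with $\eta=u^2/A$. The right side is at least $-\|u\|_2^2$, so

$$
X\le2\sqrt X\Big(\int w|\nabla u|^2\Big)^{1/2}+\|u\|_2^2 .
$$

Hence $X\le C\delta$.

We also have $|c(D+u)-c(D)|\le C|u|/A$. This is trivial when $|u|\ge A/2$. Otherwise, every $s$ between $D$ and $D+u$ satisfies $1+|s|\ge A/C$, and Lemma C.2(b) applies.

Since $\sup|c_{\tilde D}-c|\le\|u\|_1$, we obtain

$$
|v_{\tilde D}-v_D|\le|\nabla u|+\big(\|u\|_1+C|u|/A\big)|\nabla D| .
$$

Square this, integrate against $w$, and use Lemma C.2(a). ∎

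### C.2 A Divergence That Decreases

For a smooth function $g:[0,\infty)\to[0,\infty)$, define

$$
\mathcal S[g]=\int w\,v_D\cdot\nabla\big(g(r)\big).
$$

Also put

$$
\mathcal V=\mathbb E_p\min(|r-m|,1)^2 .
$$

The following lemma is the core of the proof.

**Lemma C.4.** *There are $k,\lambda>0$, independent of $q$, such that*

$$
g(r)=e^{-kr}+\lambda(1+r)^{-\beta}
$$

*satisfies $\mathcal S[g]\ge\mathcal V/C$.*

*Proof.* Let $\chi$ be any smooth function of the score. Testing Eq. 8 with $\eta=\chi(D)-c(D)g(r)$ gives

$$
\mathcal S[g]=\mathbb E_p\big[a(r-\rho)\big(\chi-c\,g(r)\big)\big]+\int w\,\big(c'g(r)-\chi'\big)|\nabla D|^2 .
$$

Hence, for every $g\ge0$,

$$
\mathcal S[g]\ge\mathbb E_p\big[a(r-\rho)\big(\chi-c\,g(r)\big)\big]-\int w\,\chi'\,|\nabla D|^2 .\tag{9}
$$

The function $\chi$ may depend on $q$, although $g$ may not. Define the nonnegative quantities

$$
\mathcal E=\int_{\{D\le2\}}w|\nabla D|^2,\qquad
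\mathcal Q=\mathbb E_p\big[a(r-\rho)(e^{-k\rho}-e^{-kr})\big].
$$

The function $\min(D,2)$ has median zero, so Eq. 5 gives

$$
p(D>1)\le\mathbb E_p\min(D,2)^2\le C\mathcal E .\tag{10}
$$

By Lemma C.2(b), we have $\rho'\ge\rho c'$. We also have $\rho\ge me^{-2L}$ on $[-L,\infty)$ and $\rho\le me^4$ on $[-L,2]$.

*Step 1: the exponential term.* Put $K=2e^{2L}/c_0$. We distinguish two cases.

Suppose first that $km\ge K$. Take $\chi=c\,e^{-k\rho}$. On $[-L,\infty)$ we have $c\ge c_0$ and $k\rho c\ge2$. Therefore

$$
-\chi'\ge e^{-k\rho}c'\,(k\rho c-1)\ge e^{-k\rho}c' .
$$

Eq. 9 now gives

$$
\mathcal S[e^{-kr}]\ge c_0\mathcal Q+c_0e^{-4e^4k}\,\mathcal E .
$$

Suppose next that $km<K$. Put $\bar c=c-c(0)$ and $\tilde c=c(0)-\bar c/8$, so that $\tilde c\ge1/8$. Take $\chi=\tilde c\,e^{-k\rho}$. Then $-\chi'\ge e^{-k\rho}c'/8>0$. On $[-L,2]$ this is at least

$$
c_1:=c_0e^{-Ke^4}/8,
$$

which does not depend on $k$. With $z=k(r-\rho)$, we have

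$$
(r-\rho)\big(\chi-c\,e^{-kr}\big)
=\frac{e^{-kr}}k\Big[\tilde c\,z(e^z-1)-\frac98\bar cz\Big]
\ge\frac{e^{-kr}}{8k}\big[z(e^z-1)-9\bar cz\big].
$$

We claim that

$$
9\bar cz\le\tfrac12z(e^z-1)+41e^K\bar c^{\,2}.
$$

This is clear if $\bar cz\le0$. Otherwise, either $z>0$, or $D<0$ and then $z\ge-k\rho\ge-km>-K$. In both situations $z(e^z-1)\ge e^{-K}z^2$, and the claim follows from Young's inequality.

Since $|\bar c(D)|\le|\min(D,2)|$, Eqs. 9 and 10 give

$$
\mathcal S[e^{-kr}]\ge\frac{\mathcal Q}{16}+\Big(c_1-\frac Ck\Big)\mathcal E,
$$

with $C$ independent of $k$. Fix $k=2C/c_1$. In both cases we now have

$$
\mathcal S[e^{-kr}]\ge(\mathcal Q+\mathcal E)/C .\tag{11}
$$

*Step 2: the tail term.* Apply Eq. 9 to $(1+r)^{-\beta}$, with $\chi=c\,(1+\rho)^{-\beta}$. The expectation is nonnegative, and $\chi'\le c'$. Thus

$$
\mathcal S[(1+r)^{-\beta}]\ge-\int w\,c'|\nabla D|^2 .
$$

Let $\zeta(s)$ equal $0$ for $s\le1$, equal $a(2)(s-1)$ on $[1,2]$, and equal $a(s)$ for $s\ge2$. Test Eq. 8 with $\zeta(D)$. The right side is at least $-p(D>1)$, so

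$$
\int_{\{D>2\}}w\,c'|\nabla D|^2\le\mathcal E+p(D>1)\le C\mathcal E .
$$

Hence $\mathcal S[(1+r)^{-\beta}]\ge-C\mathcal E$. By Eq. 11, a small fixed $\lambda$ gives $\mathcal S[g]\ge(\mathcal Q+\mathcal E)/C$.

*Step 3: comparison with $\mathcal V$.* On $\{D\le2\}$ we have $a\ge c_0$ and $\rho\le4e^4$. On this set, therefore, the integrand of $\mathcal Q$ is at least $\min(|r-\rho|,1)^2/C$, and $|\rho-m|\le C|D|$. The complement has $p$-measure at most $C\mathcal E$. Eq. 10 then gives $\mathcal V\le C(\mathcal Q+\mathcal E)$. ∎

With this $g$, define $\phi$ by

$$
\phi(1)=\phi'(1)=0,\qquad r\phi''(r)=-(\gamma_1+\gamma_2r)\,g'(r).
$$

Since $-g'\asymp(1+r)^{-1-\beta}$, we have

$$
r\phi''(r)\asymp(1+r)^{-\beta}.\tag{12}
$$

Put

$$
\Phi=\mathbb E_p\,\phi(r),\qquad
\mathcal I=\mathbb E_p\big[\phi''(r)|\nabla r|^2\big],\qquad
\Psi(r)=\int_0^rs\,\phi''(s)\,ds .
$$

The divergence $\Phi$ is our Lyapunov function. The noise dissipates it through $\mathcal I$. The noise also pulls $q$ toward the uniform distribution, and $\Psi$ will measure this bias.

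**Lemma C.5.** *(a) We have $\Phi\asymp\mathrm H^2(q,p)$ and $\Phi\le C\mathcal I$.*

*(b) For every $\theta>0$, we have $\mathbb E_p|\Psi(r)-\Psi(m)|\le\theta\,\mathcal I+C_\theta\sqrt{\mathcal V}$.*

*Proof.* (a) By Eq. 12, $\phi$ is strictly convex, and $\phi(0+)$ and $\phi'(\infty)$ are finite and positive. So $\phi(r)\asymp(\sqrt r-1)^2$, which proves the first claim.

Let $u=(1+r)^{1/\nu}$, $\bar u=\mathbb E_pu$ and $z=u-\bar u$. Then $\|u\|_\nu^\nu=2$, and Eq. 12 gives $|\nabla u|^2\le C\phi''(r)|\nabla r|^2$. By Eq. 5,

$$
\|z\|_\nu^2\le C\min(1,\mathcal I).\tag{13}
$$

Put $\bar r=\bar u^\nu-1$, which lies in $[0,1]$. Then $|r-\bar r|\le C(|z|+|z|^\nu)$. Taking expectations gives $|1-\bar r|\le C\|z\|_\nu$. Considering $|z|\le1$ and $|z|>1$ separately, we get

$$
(\sqrt r-1)^2\le\min\big(|r-1|^2,|r-1|\big)\le C\big(|1-\bar r|^2+z^2+|z|^\nu\big).
$$

Therefore $\mathrm H^2(q,p)\le C\|z\|_\nu^2\le C\mathcal I$.

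(b) On $\{r\le5\}$ we have $|\Psi(r)-\Psi(m)|\le C\min(|r-m|,1)$. This set contributes at most $C\sqrt{\mathcal V}$.

Since $m\le4$, the set $\{r>5\}$ has $p$-measure at most $\mathcal V$. On it, $|\Psi(r)-\Psi(m)|\le Cu^2\le C(1+z^2)$. By Hölder's inequality and Eq. 13, it contributes at most

$$
C\mathcal V+C\min(1,\mathcal I)\,\mathcal V^\beta .
$$

To conclude, use $\mathcal V^\beta\le\theta/C+C_\theta\mathcal V$ and $\mathcal V\le1$. ∎

### C.3 Convergence

*Proof of Theorem C.1.* At time $t>0$, apply the preceding lemmas to $q=q_t$, whose optimal discriminator is $D$. Put $\xi=v_{D_t}-v_D+e_t$. Since $w\ge\gamma_2q$, Lemma C.3 gives

$$
\mathbb E_q|\xi|^2\le C\delta_t .\tag{14}
$$

This is the estimate for which $R_2$ is indispensable.

By the definition of $\phi$, we have $q\,\phi''(r)\nabla r=-w\nabla(g(r))$. Also $\nabla q=p\nabla r+r\nabla p$. Eq. 4 and integration by parts give

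$$
\frac{d\Phi}{dt}=-\mathcal S[g]-\varepsilon\mathcal I+\int q\,\phi''(r)\,\nabla r\cdot\xi+\varepsilon\int\big(\Psi(r)-\Psi(m)\big)\Delta p .
$$

The function $r\phi''(r)$ is bounded. By Young's inequality and Eq. 14, the third term is at most $\varepsilon\mathcal I/4+C\delta_t/\varepsilon$. Since $|\Delta p|\le Cp$, Lemma C.5(b) bounds the fourth term by $\varepsilon\mathcal I/4+C\varepsilon\sqrt{\mathcal V}$.

Lemmas C.4 and C.5(a) now yield

$$
\frac{d\Phi}{dt}\le-\frac{\mathcal V}C+C\varepsilon\sqrt{\mathcal V}-\frac\varepsilon2\mathcal I+\frac{C\delta_t}\varepsilon
\le-\frac\varepsilon C\Phi+C\varepsilon^2+\frac{C\delta_t}\varepsilon .
$$

Apply Grönwall's inequality from a time $t_0>0$. Since $\Phi\asymp\mathrm H^2\le2$, we may let $t_0\downarrow0$, whatever $q_0$ is. ∎

## D Simultaneous Gradient Descent

**Summary.** Because of $R_2$, a discriminator that does nearly as well as a constant cannot keep the Fisher information of $q_t$ large. At the times when it is bounded, a fixed finite set of features is nearly optimal. Theorem C.1 then applies. Its bound is uniform over initializations, so a finite-time comparison with Eq. 3 controls all large times.

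Let $\varphi_1,\varphi_2,\ldots$ be smooth functions. Assume that, together with the constant $1$, they are linearly independent and span a dense subspace of $C^1(\mathbb T^d)$. Write $I(q)=\int|\nabla q|^2/q$, and let $W_1$ be the Wasserstein distance.

**Theorem D.1.** *Let $\gamma_1,\gamma_2,\theta>0$. Take $\varepsilon$ small enough, then $n$ large enough, then $\tau$ small enough, and then $h$, $1/N$ and $W_1(\hat p,p)$ small enough. For every initialization, the iterates of Eq. 3 satisfy*

$$
\limsup_{k\to\infty}\mathbb E\,W_1(\hat q_k,p)\le\theta .
$$

**Lemma D.2.** *Fix $\Lambda,\delta>0$. For all large $n$, every smooth positive density $q$ with $I(q)\le\Lambda$ admits a $\psi\in\mathbb R^n$ with $\operatorname{gap}_q(D_\psi)\le\delta$.*

*Proof.* Suppose not. Then there are counterexamples $q_n$ for infinitely many $n$. Let $D_n$ be their normalized optimal discriminators. Both $\sqrt{q_n}$ and $D_n$ are bounded in $H^1$. Along a subsequence they converge to limits $\sqrt q$ and $D$, weakly in $H^1$, strongly in $L^2$ and almost everywhere.

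It follows that $I(q)\le\Lambda$, and that $\sqrt{q_n}\nabla D_n\rightharpoonup\sqrt q\,\nabla D$ weakly in $L^2$. Fatou's lemma and weak lower semicontinuity give

$$
J_q(D)\ge\limsup_nJ_{q_n}(D_n)\ge-\log2 .
$$

It suffices to find a smooth $D'$ with $J_q(D')>J_q(D)-\delta/2$. Indeed, by density some fixed $D_\psi$ then has the same property. Since $J_{q_n}(D_\psi)\to J_q(D_\psi)$, this contradicts the choice of $q_n$.

Such approximation results are known for weights of finite Fisher information [19]. We give a direct argument. Clipping $D$ at large levels does not increase the penalties. The loss term converges by dominated convergence, with dominating function $\log2-f(D(y)-D(x))$. So we may assume that $D$ is bounded.

Let $w=\gamma_1p+\gamma_2q$. Let $\zeta_j$ be standard even mollifiers, and put $w_j=\zeta_j*w$. By convexity, $I(w_j)\le I(w)<\infty$. For $R>0$, choose a smooth, compactly supported $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,R]$ and $|s\chi'(s)|\le1/R$. Put $D'_j=\zeta_j*(\chi(w_j)D)$. Jensen's inequality and the triangle inequality give

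$$
\Big(\int w|\nabla D'_j|^2\Big)^{1/2}\le\Big(\int w_j\,\chi(w_j)^2|\nabla D|^2\Big)^{1/2}+\frac{\|D\|_\infty\sqrt{I(w)}}R .
$$

As $j\to\infty$, dominated convergence shows that the limit of the first term on the right is at most $(\int w|\nabla D|^2)^{1/2}$. Also $D'_j\to\chi(w)D$ boundedly and in measure. Taking $R$ large and then $j$ large gives the required $D'$. ∎

*Proof of Theorem D.1.* Constants $C_n$ may depend on the first $n$ features, but not on $\tau$, $h$, $N$ or the initialization.

*Step 1: bounded parameters.* We have $\nabla_\psi\hat J=F-A\psi$, where $F$ comes from the loss and the symmetric matrix $A$ comes from the penalties. Here $|F|\le C_n$. For $\hat p$ near $p$, the eigenvalues of $A$ lie in an interval $[\mu,C_n]$. The lower bound $\mu>0$ comes from $R_1$ and linear independence, and does not depend on $\hat q$.

For small $h$, one update sends $|\psi|$ to at most $(1-\mu h/\tau)|\psi|+C_nh/\tau$. So $\psi$ enters the ball $\mathcal B$ of radius $2C_n/\mu$ within a deterministic number of steps, and stays there.

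*Step 2: the limiting flow.* Couple Eq. 2, with $e_t=0$ and $D_t=D_{\psi_t}$, to

$$
\tau\dot\psi_t=\nabla_\psi J_{q_t}(D_{\psi_t}).
$$

Start from any $q_0$ and any $\psi_0\in\mathcal B$. The ball $\mathcal B$ is invariant and the coefficients are Lipschitz on it. So this McKean–Vlasov system has a unique solution, by the standard fixed-point argument [20]. Repeated use of Itô's formula shows that $\psi_t$ is smooth in $t$. The solution is therefore a run.

Let $\psi^*_t\in\mathcal B$ maximize $\psi\mapsto J_{q_t}(D_\psi)$. By Eq. 4, $\nabla_\psi J_{q_t}(D_\psi)$ is $C_n$-Lipschitz in $t$ for each $\psi\in\mathcal B$. Strong concavity then shows that $\psi^*_t$ is $C_n$-Lipschitz, and that for almost every $t$,

$$
\frac d{dt}|\psi_t-\psi^*_t|\le-\frac\mu\tau|\psi_t-\psi^*_t|+C_n .
$$

Given $\delta\in(0,1]$, every small enough $\tau$ therefore ensures

$$
J_{q_t}(D_t)\ge\max_\psi J_{q_t}(D_\psi)-\delta\qquad(t\ge1).\tag{15}
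$$

*Step 3: the gap is small on average.* Comparing with $\psi=0$ in Eq. 15 gives $J_{q_t}(D_t)\ge-2$. For $t\ge1$ we thus have $\delta_t\le2$ and $\mathbb E_{q_t}|v_{D_t}|^2\le4/\gamma_2$. The entropy $E_t=\int q_t\log q_t\ge0$ satisfies

$$
\dot E_t=\int v_{D_t}\cdot\nabla q_t-\varepsilon I(q_t)\le-\frac\varepsilon2I(q_t)+\frac2{\gamma_2\varepsilon}.
$$

Jensen's inequality and the Sobolev inequality for $\sqrt{q_t}$ give $E_t\le C\log(C+CI(q_t))$. Hence $I(q_t)\ge E_t^2/C-1$. The resulting Riccati inequality bounds $E_2$ by a constant $C_\varepsilon$, whatever the value of $E_1$. Consequently, for $T>2$,

$$
\int_2^TI(q_t)\,dt\le C_{\varepsilon,T},
$$

with a constant independent of $n$ and $\tau$.

Take $n$ as in Lemma D.2. Then $\delta_t\le2\delta$ whenever $t\ge1$ and $I(q_t)\le\Lambda$. So

$$
\int_2^T\delta_t\,dt\le2\delta T+2C_{\varepsilon,T}/\Lambda .
$$

Apply Theorem C.1 from time $2$, and use $W_1\le C\,\mathrm H$. Choose $\varepsilon$, then $T$, then $\delta$ and $\Lambda$, then $n$, and then $\tau$. We obtain $W_1(q_T,p)\le\theta/2$ for every $q_0$ and every $\psi_0\in\mathcal B$.

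*Step 4: the finite algorithm.* Fix a large $k$ and condition on the state at step $k-\lfloor T/h\rfloor$. By Step 1, its parameter lies in $\mathcal B$. Start the limiting flow from this parameter and this empirical measure.

We use the synchronous coupling of [20]. Let $\bar Y^i$ solve Eq. 2 with the limiting $\psi_t$, with the same starting point and Brownian increments as $Y^i$. These processes are independent, and the average of their laws is $q_t$. Apply a variance bound to each element of a finite net of the 1-Lipschitz functions modulo constants. This shows that their empirical measure is within $o(1)$ of $q_t$ in expected $W_1$ as $N\to\infty$, uniformly in $t$ and in the starting points.

On $\mathcal B$, both update fields are bounded and Lipschitz in $(\psi,y)$. They are also Lipschitz in the real and fake measures with respect to $W_1$. Grönwall's inequality on $[0,T]$ therefore gives $\mathbb E\,W_1(\hat q_k,q_T)\to0$ as $h$, $1/N$ and $W_1(\hat p,p)$ tend to zero. The convergence is uniform in the state on which we conditioned.

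Make this error at most $\theta/2$. With Step 3, we obtain $\mathbb E\,W_1(\hat q_k,p)\le\theta$ for all large $k$. ∎
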